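# The standard quadratic optimization problem on matrix cones: exponential-time complexity of copositivity, hidden convexity and Hartree–Fock minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard quadratic optimization problem minimizes a quadratic form on the simplex. Flores-Bazán, Cárcamo and Caro replaced the simplex by a base of a general cone, such as the cone of positive semidefinite or of copositive matrices. They showed that hidden convexity, and strong duality for the normalizing equation, amount to copositivity of the objective on that cone. We study the time needed to test this condition. For the semidefinite cone of order $n$, time $2^{O(n^2)}$ suffices, up to a polynomial in the input length. Under the Exponential Time Hypothesis (ETH) the order $n^2$ of the exponent is optimal. With polynomially bounded integer data and a unit gap, ETH still excludes time $2^{n^{2-\varepsilon}}$ for every $\varepsilon>0$. The same bounds hold for the Hartree–Fock energy of a general two-body Hamiltonian on $n$ spin orbitals, although its exact ground state energy can be tested in time $2^{O(n)}$. For the copositive and completely positive cones the exponent is $O(n^3)$ and, under ETH, not $o(n^3/\log n)$. Finally, without any hypothesis, the order of growth at a strict solution on the semidefinite cone can be as large as $2^{n^{2-o(1)}}$.

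**Keywords** Nonconvex optimization · copositivity · hidden convexity · strong duality · exponential time hypothesis · Hartree–Fock

**Mathematics Subject Classification** 90C20 · 90C26 · 90C60 · 68Q17

## 1 Introduction

Let $C$ be a pointed, closed, convex cone with nonempty interior, let $E$ be an interior point of its dual cone, and let $f$ be a quadratic form. We consider the problem

$$\mu \doteq \min\{f(X):\ \langle E,X\rangle=1,\ X\in C\}. \tag{1}$$

For $C=\mathbb R^n_+$ this is the standard quadratic optimization problem of Bomze [3]. The general case was proposed by Flores-Bazán, Cárcamo and Caro [7]. They single out the cone $\mathbb S^n_+$ of positive semidefinite matrices and the cone $\mathrm{COP}_n$ of copositive matrices, whose dual is the completely positive cone $\mathrm{CP}_n$. With $g_0(X)\doteq\langle E,X\rangle-1$, their Theorem 4.5 gives the equivalence of:

- (a) $f$ is copositive on $C$, that is, $\mu\ge0$;
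- (b) $\mu=\inf_{X\in C}\{f(X)+\lambda g_0(X)\}$ for some $\lambda\in\mathbb R$ (strong duality);
- (c) $(g_0,f)(C)+\mathbb R_+(0,1)$ is convex (hidden convexity).

Their strict S-lemma supplies a multiplier exactly when $\mu>0$. All these properties thus depend only on the sign of $\mu$, which does not depend on $E$. How hard is it to find that sign?

On the orthant the answer is known. The problem is NP-hard [12], and the criterion of [5] solves it in time $2^{O(n)}$. By the Motzkin–Straus theorem [11], this order is optimal under the Exponential Time Hypothesis (ETH) [9].

Diagonal matrices carry the lower bound $2^{\Omega(n)}$ over to the matrix cones. However, the general algorithms of real algebraic geometry take time $2^{O(n^2)}$ on $\mathbb S^n_+$. The same gap is present for quadratic optimization on Grassmannians [10] and for the Hartree–Fock problem [13,19]. The NP-hardness proofs known to us spend at least one row of the matrix on each Boolean variable, so they cannot exclude time $2^{O(n)}$. There is a geometric obstacle to doing better: a polytope that is a linear image of an affine section of $\mathbb S^n_+$ has dimension less than $n$ [8].

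We show that a matrix of order $n$ can nevertheless carry a constant times $n^2$ Boolean variables. The table summarizes the consequences. An entry $\tau$ stands for time $2^\tau L^{O(1)}$, where $L$ is the length of the rational input.

| Problem | Sufficient | Impossible under ETH |
|---|---|---|
| sign of $\mu$ on $\mathbb R^n_+$ (known) | $O(n)$ | $o(n)$ |
| sign of $\mu$ on $\mathbb S^n_+$ (Theorem 4.1) | $O(n^2)$ | $o(n^2)$ |
| Hartree–Fock energy, $n$ spin orbitals (Theorem 5.1) | $O(n^2)$ | $o(n^2)$ |
| sign of $\mu$ on $\mathrm{COP}_n$, $\mathrm{CP}_n$ (Theorem 6.1) | $O(n^3)$ | $o(n^3/\log n)$ |

The upper bounds follow from known algorithms, and our contribution is the lower bounds. The third row has an unexpected consequence. The exact ground state energy is an eigenvalue of a matrix of order at most $2^n$. Hence, under ETH, *the Hartree–Fock approximation is harder in the worst case than the exact problem it approximates*. This concerns general two-body Hamiltonians, not specifically Coulomb ones.

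The sharp bounds use coefficients with polynomially many digits. For $\mathbb S^n_+$ and for Hartree–Fock we also exclude time $2^{n^{2-\varepsilon}}$ with polynomially bounded integer coefficients and a unit gap. Nothing is claimed about fixed relative accuracy. A factor $\log n$ remains open in the last row.

The authors of [7] also note that the second-order optimality theory for polyhedra does not apply to (1). Theorem 4.2 shows how far it fails: on $\mathbb S^n_+$, the order of growth at a strict solution can be $2^{n^{2-o(1)}}$.

Three ideas are borrowed. The weights in Lemma 3.1 adapt Strassen's degeneration of matrix multiplication into many independent products [20]. Lemma 3.2 uses the construction of Behrend [1] and Ruzsa and Szemerédi [16]. Lemma 6.1 routes a formula through a Beneš network [2], a device familiar from proof checking [14].

The plan is as follows. Section 2 fixes notation and gives the upper bounds. Section 3 stores Boolean variables in matrices with orthonormal rows. Sections 4, 5 and 6 treat, in turn, the semidefinite cone, the Hartree–Fock problem, and the cones $\mathrm{COP}_n$ and $\mathrm{CP}_n$.

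## 2 Notation and preliminaries

The space $\mathbb S^n$ of real symmetric matrices carries the product $\langle X,Y\rangle=\operatorname{tr}XY$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $|\cdot|_\infty$ for the largest absolute value of an entry. Recall that $\mathrm{CP}_n$ is the convex cone generated by the matrices $zz^\top$ with $z\ge0$. For $C=\mathbb S^n_+$ we take $E=I$. If $\Psi=\Psi_0+\Psi_1$ is an affine map with linear part $\Psi_1$, its homogenization is $\Psi(U,t)\doteq t\Psi_0+\Psi_1(U)$.

ETH asserts that, for some $\kappa>0$, 3-SAT with $N$ variables cannot be decided in time $2^{\kappa N}$. An *exact system of size $k$* is a list of $k$ equations

$$y_a+y_b+y_c=1$$

in at most $3k$ unknowns from $\{0,1\}$, where indices may repeat. Schaefer's reduction [17] from 3-SAT to such systems has linear size. Together with the sparsification lemma [9], it gives the form of ETH that we use:

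(H) *For some $\kappa_0>0$, solvability of exact systems of size $k$ cannot be decided in time $2^{\kappa_0k}k^{O(1)}$.*

In the reductions below we may assume that $k$ is large. We need three more known facts.

(F1) [15] Consider a Boolean combination of sign conditions on $s$ integer polynomials of degree at most $D\ge2$ in $p$ real variables. Its satisfiability can be decided in time $(sD)^{O(p)}L^{O(1)}$, with $(sD)^{O(p)}$ evaluations of the Boolean function.

(F2) [5] A symmetric matrix is copositive if and only if each principal submatrix with entrywise nonnegative adjugate has nonnegative determinant.

(F3) (Hoffman's bound, from [18, Theorem 10.5] and Cramer's rule.) If $A$ is an integer matrix with $p$ columns and $|A|_\infty\le a$, where $a\ge1$, then
$$\operatorname{dist}(x,\{y:Ay\le0\})\le(pa)^{p+1}\,|(Ax)^+|_\infty .$$

**Proposition 2.1** *The sign of $\mu$ can be found*

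*(a) in time $2^{O(n^2)}L^{O(1)}$ if $C=\mathbb S^n_+$;*

*(b) in time $2^{O(n^3)}L^{O(1)}$ if $C=\mathrm{COP}_n$ or $C=\mathrm{CP}_n$.*

*Proof* We ask whether some nonzero $X\in C$ has $f(X)<0$, or $f(X)\le0$, and apply (F1). For (a), substitute $X=YY^\top$ with $Y\in\mathbb R^{n\times n}$.

For $\mathrm{CP}_n$, use the same substitution with $Y$ of size $n\times n(n+1)/2$, each entry being the square of a variable. This suffices by Carathéodory's theorem. For $\mathrm{COP}_n$, (F2) describes the cone by at most $4^n$ minors, of degree at most $n$ in $n(n+1)/2$ variables. □

## 3 Boolean variables in matrices with orthonormal rows

Let $d\ge1$ and $\delta\doteq1/(20d)$. An *encoding of $d$ bits* consists of

- a rational affine map $V:\mathbb R^d\times\mathbb R^q\to\mathbb R^{r\times c}$,
- a rational affine left inverse $U\mapsto(\xi(U),\omega(U))$ of $V$,
- a rational number $\eta\in\,]0,1]$,

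with the following two properties.

(E1) For each $\sigma\in\{\pm1\}^d$ there is $(x,w)$ with $|x-\sigma|_\infty\le\delta$ and $V(x,w)V(x,w)^\top=I$.

(E2) If $\|V(x,w)V(x,w)^\top-I\|\le5\eta$, then $|x-\sigma|_\infty\le\delta$ for some $\sigma\in\{\pm1\}^d$.

We give two encodings. The first has $r+c=O(\sqrt d)$, and the second has small coefficients.

**Lemma 3.1** *For each $r$, an encoding of $d=r(r+1)/2$ bits in $\mathbb R^{r\times(2r-1)}$ can be computed in time polynomial in $r$.*

*Proof* Take $q=0$ and regard $x$ as a symmetric matrix of order $r$. Put $a_{il}\doteq x_{il}+\operatorname{sgn}(l-i)$ for $1\le i,l\le r$, and $a_{il}\doteq0$ for other indices. Number the columns by $2,\dots,2r$ and set

$$V(x)_{i,\,i+l}\doteq\delta^{(i-l)^2}a_{il}.$$

The entries with $i\le l$ provide the left inverse.

In the product of rows $i$ and $l$, write the column index as $i+l+h$. We have

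$$(i-l-h)^2+(l-i-h)^2=2(i-l)^2+2h^2 .$$

Moreover, $a_{il}a_{li}$ equals $x_{il}^2-1$ for $i\ne l$, and $x_{ii}^2$ for $i=l$. Therefore

$$(VV^\top-I)_{il}=\delta^{2(i-l)^2}\big(x_{il}^2-1+\rho_{il}(x)\big),\qquad \rho_{il}(x)\doteq\sum_{h\neq0}\delta^{2h^2}a_{i,l+h}\,a_{l,i+h}. \tag{2}$$

The matrix $\rho(x)$ is symmetric, and

$$|\rho(x)|_\infty\le3\delta^2(|x|_\infty+1)^2. \tag{3}$$

(E1): On the box $|x-\sigma|_\infty\le\delta$, (3) gives $|\rho|_\infty\le13\delta^2\le\delta$. Hence $x\mapsto\big(\sigma_{il}\sqrt{1-\rho_{il}(x)}\big)_{il}$ maps this box continuously into itself. By Brouwer's theorem it has a fixed point, at which (2) vanishes.

(E2): Take $5\eta\doteq\delta^{2r^2+2}$. Then (2) gives $|x_{il}^2-1+\rho_{il}|\le\delta^2$ for all $i,l$. By (3),

$$|x|_\infty^2\le1+\delta^2+6\delta^2(|x|_\infty^2+1),$$

so $|x|_\infty\le1.05$. Using (3) again, $\big||x_{il}|-1\big|\le|x_{il}^2-1|\le14\delta^2\le\delta$. □

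**Remark 3.1** The affine space in Lemma 3.1 contains $2^{r(r+1)/2}$ real matrices with orthonormal rows. This number is the degree of the corresponding complex Stiefel variety, computed in [4].

For the second encoding, fix a large integer $s$. Behrend's construction [1] gives, in polynomial time, a set $\Gamma\subseteq\{1,\dots,\lfloor s/3\rfloor\}$ with no nontrivial three-term progression and with $|\Gamma|\ge s\,e^{-O(\sqrt{\log s})}$. Consider the triples

$$(i,\ i+\gamma,\ i+2\gamma),\qquad 1\le i\le s/3,\quad\gamma\in\Gamma.$$

There are at least $s^2e^{-O(\sqrt{\log s})}$ of them. Choose any $d$, and call them $(i_\nu,j_\nu,l_\nu)$, $\nu=1,\dots,d$. Any two coordinates of a triple determine it.

For $x,y\in\mathbb R^d$ define, with blocks of order $s$,

$$V(x,y,w)\doteq\begin{pmatrix}A&W&D_1&0\\ B&-\tfrac12I&0&D_2\end{pmatrix}. \tag{4}$$

Here $A_{i_\nu j_\nu}=B_{l_\nu j_\nu}=x_\nu/(2s)$, and the other entries of $A$ and $B$ vanish. Further, $W_{i_\nu l_\nu}=y_\nu/(2s^2)$, and $D_1,D_2$ are lower triangular. The vector $w$ lists the remaining entries of $W$ and the lower triangular entries of $D_1,D_2$.

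**Lemma 3.2** *Let $V$ be given by (4).*

*(a) The entry $(i_\nu,s+l_\nu)$ of $VV^\top$ equals $(x_\nu^2-y_\nu)/(4s^2)$.*

*(b) If $|x|_\infty\le1$ and $y_\nu=x_\nu^2$ for all $\nu$, then $VV^\top=I$ for some $w$ depending continuously on $x$.*

*(c) Setting all $y_\nu=1$ gives an encoding of $d$ bits in $\mathbb R^{2s\times4s}$ with $\eta=1/(400ds^2)$.*

*Proof* (a): The upper right block of $VV^\top$ is $AB^\top-W/2$. Let $l_\nu=i_\nu+2\gamma$. A nonzero term $A_{i_\nu j}B_{l_\nu j}$ requires $j-i_\nu=\gamma'$ and $l_\nu-j=\gamma''$ with $\gamma',\gamma''\in\Gamma$. Then $\gamma'+\gamma''=2\gamma$, so $\gamma'=\gamma''=\gamma$ and $j=j_\nu$.

(b): Since $d\le s^2$, we have $\|A\|,\|B\|\le1/2$. Take $W=2AB^\top$, which has the prescribed entries by the proof of (a). Both $I-AA^\top-WW^\top$ and $\frac34I-BB^\top$ are positive definite. Let $D_1$ and $D_2$ be their Cholesky factors.

(c): The left inverse reads $x$ and $w$ off the entries. Property (E1) is (b) with $x=\sigma$. Under the assumption of (E2), (a) gives $|x_\nu^2-1|\le20s^2\eta=\delta$. □

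The next proposition is the common source of Theorems 4.1 and 5.1.

**Proposition 3.1** *From an exact system of size $k$ one can compute in polynomial time a rational affine map $\Psi$ on $\mathbb R^{r\times c}$ and a rational number $M\ge1$ with these properties.*

*(a) If the system is solvable, some $U$ satisfies $UU^\top=I$ and $\|\Psi(U)\|^2\le1/4$.*

*(b) If it is not, then $g(U)\doteq\|\Psi(U)\|^2+M\|UU^\top-I\|^2\ge1$ for every $U$.*

*Moreover, either one of the following can be required:*

*(i) $r+c=O(\sqrt k)$;*

*(ii) $\sqrt k\le r+c\le k^{1/2+o(1)}$, and $M$ and the coefficients of $\Psi$ are integers of size $k^{O(1)}$.*

*Proof* Take an encoding of $d\ge3k$ bits with $d=O(k)$. Use Lemma 3.1 for (i), and Lemma 3.2 with the least possible $s$ for (ii). Set $M\doteq\eta^{-2}$. The components of $\Psi(U)$ are the entries of

$$\eta^{-1}\big(U-V(\xi(U),\omega(U))\big),$$

together with $\xi_a(U)+\xi_b(U)+\xi_c(U)+1$ for each equation $y_a+y_b+y_c=1$. The size assertions follow from the two constructions.

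For $\sigma=2y-\mathbf 1$, the number $\sigma_a+\sigma_b+\sigma_c+1$ is zero if the equation holds. Otherwise its absolute value is at least $2$.

(a): Apply (E1) to a solution and take $U=V(x,w)$. Then $\|\Psi(U)\|^2\le9k\delta^2\le1/4$.

(b): Suppose $g(U)<1$, and put $V=V(\xi(U),\omega(U))$. Then $\|U-V\|<\eta$ and $\|UU^\top-I\|<\eta$. Thus $\|U\|_{\rm op}\le\sqrt2$, and

$$\|VV^\top-I\|\le\eta+(2\sqrt2+1)\eta\le5\eta .$$

By (E2), $\xi(U)$ is within $\delta$ of a sign vector. That vector violates some equation, so some component of $\Psi(U)$ has absolute value at least $2-3\delta>1$. This is a contradiction. □

## 4 The semidefinite cone

Let $n=r+c$. Split $X\in\mathbb S^n$ into blocks $X_{11},X_{12},X_{21},X_{22}$, with $X_{11}$ of order $r$. Set

$$J\doteq\operatorname{diag}(I_r,-I_c),\qquad t\doteq\frac{\operatorname{tr}X}{2r},\qquad\varphi(X)\doteq\langle X,JXJ\rangle+\|X_{11}-tI\|^2 .$$

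Then $\varphi$ is a quadratic form. For $U\in\mathbb R^{r\times c}$ put $X_U\doteq(I\ \ U)^\top(I\ \ U)$. If $UU^\top=I$, then $\operatorname{tr}X_U=2r$.

**Lemma 4.1** *Let $X\in\mathbb S^n_+$ with $\operatorname{tr}X=2r$, and let $U=X_{12}$. Then*

*(a) $\|UU^\top-I\|^2\le13r^2\varphi(X)$;*

*(b) $\varphi(X)=0$ if and only if $UU^\top=I$ and $X=X_U$.*

*Proof* We have $\langle X,JXJ\rangle=\|X^{1/2}JX^{1/2}\|^2$ and $\|X\|_{\rm op}\le2r$. Hence $\|XJX\|^2\le4r^2\langle X,JXJ\rangle$. The diagonal blocks of $XJX$ are $X_{11}^2-UU^\top$ and $U^\top U-X_{22}^2$. Also $\|X_{11}^2-I\|\le3r\|X_{11}-I\|$. The triangle and Cauchy–Schwarz inequalities now give (a).

If $\varphi(X)=0$, then $X_{11}=I$, $UU^\top=I$ and $X_{22}^2=U^\top U$. Since $U^\top U$ is a projection, $X_{22}=U^\top U$. Conversely, $UU^\top=I$ implies $X_UJX_U=0$, and so $\varphi(X_U)=0$. □

### 4.1 Copositivity, strong duality and hidden convexity

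**Theorem 4.1** *Let $C=\mathbb S^n_+$ and assume ETH.*

*(a) There is $\kappa>0$ such that no algorithm distinguishes $\mu<0$ from $\mu>0$ in time $2^{\kappa n^2}L^{O(1)}$.*

*(b) There is $p$ such that, for every $\varepsilon>0$, no algorithm distinguishes $\mu\le-1$ from $\mu\ge1$ in time $O(2^{n^{2-\varepsilon}})$, even for forms with integer coefficients bounded by $n^p$.*

*Proof* Given an exact system of size $k$, take $\Psi$ and $M$ from Proposition 3.1 and define

$$f(X)\doteq\|\Psi(X_{12},t)\|^2+13r^2M\,\varphi(X)-\tfrac12t^2 .$$

If the system is solvable, Proposition 3.1(a) and Lemma 4.1(b) give $f(X_U)\le-1/4$. If it is not, Lemma 4.1(a) gives

$$f(X)\ge g(X_{12})-\tfrac12\ge\tfrac12\qquad\text{whenever }X\in\mathbb S^n_+,\ \operatorname{tr}X=2r .$$

Thus $\mu\le-1/(16r^2)$ in the first case, and $\mu\ge1/(8r^2)$ in the second.

(a): Choice (i) gives $n^2=O(k)$ and $L=k^{O(1)}$. For small $\kappa$, such an algorithm would contradict (H).

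(b): Use choice (ii) and replace $f$ by $16r^2f$. The coefficients are integers of size $n^{O(1)}$, and $|\mu|\ge1$. Since $n^{2-\varepsilon}=o(k)$, (H) applies again. □

By the equivalences recalled in Section 1, the same lower bounds hold for deciding strong duality, hidden convexity, or the existence of a multiplier in the strict S-lemma of [7]. Proposition 2.1(a) matches (a) up to the constant in the exponent.

### 4.2 Growth at a strict solution

We say that $f$ has *growth of order $\gamma$* at a local solution $X_0$ of (1) if, for some $\rho>0$,

$$f(X)-f(X_0)\ge\rho\|X-X_0\|^\gamma\quad\text{for all feasible }X\text{ near }X_0 .$$

On a polyhedron, every strict local solution of a quadratic problem has growth of order $2$; see [6]. On $\mathbb S^n_+$ with convex $f$, Sturm's error bound [21] gives order $2^n$. Without convexity the required order can be far larger. No complexity assumption is needed here.

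**Theorem 4.2** *There is a constant $c_0$ with the following property. For every large $n$, some quadratic form $f$, copositive on $\mathbb S^n_+$, has a strict global solution $X_0$ of (1) at which growth of order $\gamma$ forces*

$$\log_2\gamma\ge n^2e^{-c_0\sqrt{\log n}} .$$

*Proof* Let $s=\lfloor n/6\rfloor$ and use all $d$ triples in (4). Append zero columns to $V$ so that $r+c=n$, where $r=2s$. Let $\mathcal U$ be the affine space of the matrices $V(x,y,w)$ with

$$y_\nu=x_{\nu+1}\quad(\nu<d),\qquad y_d=0 .$$

Choose an affine map $\Lambda$ whose zero set is $\mathcal U$, and put $f(X)\doteq\|\Lambda(X_{12},t)\|^2+\varphi(X)$. This form is copositive on $\mathbb S^n_+$. By homogeneity we may work on the base $\operatorname{tr}X=2r$.

By Lemma 4.1(b), the zeros of $f$ on this base are the $X_U$ with $U\in\mathcal U$ and $UU^\top=I$. For these, Lemma 3.2(a) gives $x_{\nu+1}=x_\nu^2$ and $x_d^2=0$. Hence $x=0$, and then $W=0$. The triangular matrices $D_1,D_2$ satisfy $D_1D_1^\top=I$ and $D_2D_2^\top=\frac34I$, so they are diagonal and determined up to signs. The zeros are therefore finite in number, and each is a strict global solution.

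For $0\le\tau\le1$ take $x_\nu=\tau^{2^{\nu-1}}$, and let $U_\tau$ be the matrix given by Lemma 3.2(b). Then $X_\tau\doteq X_{U_\tau}$ is a continuous feasible curve, and $X_0$ is a zero of $f$. The matrix $U_\tau$ differs from a member of $\mathcal U$ only in the entry carrying $y_d=\tau^{2^d}$. Consequently

$$f(X_\tau)=O\big(\tau^{2^{d+1}}\big),\qquad\|X_\tau-X_0\|\ge\frac{\tau}{2s}.$$

Letting $\tau\to0$ gives $\gamma\ge2^{d+1}$, and $d\ge s^2e^{-O(\sqrt{\log s})}$. □

## 5 The Hartree–Fock problem

Consider $N$ fermions in $n$ spin orbitals, with creation and annihilation operators $a_p^\dagger,a_p$. Let

$$H=h_0+\sum h_{pq}\,a_p^\dagger a_q+\sum h_{pqp'q'}\,a_p^\dagger a_q^\dagger a_{q'}a_{p'}$$

be Hermitian, with rational coefficients. The ground state energy $E_0$ is the least eigenvalue of $H$ on the $N$-particle space.

Slater determinants correspond to Hermitian projections $P\in\mathbb C^{n\times n}$ of rank $N$. The Hartree–Fock energy $E_{\rm HF}$ is the minimum of the expectation $\langle H\rangle_P$ over all such $P$. For a matrix $B$ write $\widehat B\doteq\sum B_{pq}a_p^\dagger a_q$. Wick's formula reads

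$$\langle\widehat B\rangle_P=\operatorname{tr}BP,\qquad\langle\widehat B\,\widehat{B'}\rangle_P=\operatorname{tr}BP\,\operatorname{tr}B'P+\operatorname{tr}\big(PB(I-P)B'\big). \tag{5}$$

So $\langle H\rangle_P$ is quadratic in $P$. Not every quadratic function arises in this way, and we shall use the spin to obtain the ones we need.

**Theorem 5.1** *The following assertions hold.*

*(a) Whether $E_0\ge0$ can be decided in time $2^{O(n)}L^{O(1)}$, and whether $E_{\rm HF}\ge0$ in time $2^{O(n^2)}L^{O(1)}$.*

*(b) Under ETH, there is $\kappa>0$ such that no algorithm distinguishes $E_{\rm HF}<0$ from $E_{\rm HF}>0$ in time $2^{\kappa n^2}L^{O(1)}$.*

*(c) Under ETH, there is $p$ such that, for every $\varepsilon>0$, no algorithm distinguishes $E_{\rm HF}\le-1$ from $E_{\rm HF}\ge1$ in time $O(2^{n^{2-\varepsilon}})$, even for integer coefficients bounded by $n^p$.*

*Proof* (a): Test a rational matrix of order $\binom nN$ for semidefiniteness by Gaussian elimination. For $E_{\rm HF}$, apply (F1) to the conditions $\|P^2-P\|^2=0$, $\operatorname{tr}P=N$ and $\langle H\rangle_P<0$.

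(b) and (c): Take $\Psi$ and $M$ from Proposition 3.1. Use the orbital space $\mathbb C^{r+c}\otimes\mathbb C^2$, so that $n=2(r+c)$, and let $N=2r$. With the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$, write

$$P=Q\otimes I+\Delta,\qquad\Delta=\sum_{a=1}^3P_a\otimes\sigma_a .$$

Here $Q=(P_{\uparrow\uparrow}+P_{\downarrow\downarrow})/2$, so $0\preceq Q\preceq I$. Also $\|\Delta\|^2=2\|P_3\|^2+2\|P_{\uparrow\downarrow}\|^2$.

*Step 1: controlling $\Delta$.* Let $S\doteq\sum_a(\widehat{I\otimes\sigma_a})^2$. For Hermitian $B$, (5) gives $\langle\widehat B^2\rangle_P=(\operatorname{tr}BP)^2+\frac12\|[B,P]\|^2$. The anticommutation of the Pauli matrices gives $\sum_a\|[I\otimes\sigma_a,P]\|^2=8\|\Delta\|^2$. Hence

$$\langle S\rangle_P\ge4\|\Delta\|^2,\qquad\text{and}\quad\langle S\rangle_P=0\ \text{ if }\Delta=0. \tag{6}$$

*Step 2: squares of affine functions of $Q$.* Let $B$ be Hermitian of order $r+c$, and let $b\in\mathbb R$. Denote by $B^\uparrow$ and $B^\downarrow$ the copies of $B$ acting on one spin only. The operator

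$$H_{B,b}\doteq(\widehat{B^\uparrow}-b)(\widehat{B^\downarrow}-b)$$

is Hermitian, because its factors commute. By (5),

$$\langle H_{B,b}\rangle_P=(\operatorname{tr}BQ-b)^2-(\operatorname{tr}BP_3)^2-\operatorname{tr}(P_{\downarrow\uparrow}BP_{\uparrow\downarrow}B).$$

Therefore

$$\big|\langle H_{B,b}\rangle_P-(\operatorname{tr}BQ-b)^2\big|\le\|B\|^2\|\Delta\|^2. \tag{7}$$

*Step 3: recovering orthonormal rows.* Split $Q$ into blocks as in Section 4, and put

$$U\doteq2\operatorname{Re}Q_{12},\qquad Y\doteq\operatorname{Im}Q_{12},\qquad Z\doteq Q_{11}-\tfrac12I .$$

Comparing $Q\otimes I$ with the projection $P$ gives $\|Q-Q^2\|\le3\|\Delta\|$. The real part of the first diagonal block of $Q-Q^2$ is

$$\tfrac14(I-UU^\top)-\operatorname{Re}(Z^2)-YY^\top .$$

Since $\|Z\|_{\rm op}\le1/2$ and $\|Y\|_{\rm op}\le1$, we get $\|UU^\top-I\|\le2\|Z\|+4\|Y\|+12\|\Delta\|$. Thus

$$\|UU^\top-I\|^2\le164\,\big(\|Z\|^2+\|Y\|^2+\|\Delta\|^2\big). \tag{8}$$

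*Step 4: the Hamiltonian.* Expanding entry by entry, write

$$\|\Psi(U)\|^2+164M\big(\|Z\|^2+\|Y\|^2\big)=\sum_\alpha w_\alpha(\operatorname{tr}B_\alpha Q-b_\alpha)^2,\qquad w_\alpha>0 .$$

Each $B_\alpha$ is either real symmetric, or purely imaginary with $b_\alpha=0$. Define

$$H\doteq\sum_\alpha w_\alpha H_{B_\alpha,b_\alpha}+\Big(164M+\sum_\alpha w_\alpha\|B_\alpha\|^2\Big)S-\frac12 .$$

After normal ordering, $H$ has the required form, with real rational coefficients.

By (6), (7) and (8), $\langle H\rangle_P\ge g(U)-1/2$ for every $P$. So $E_{\rm HF}\ge1/2$ if the exact system is unsolvable.

If it is solvable, take $U$ from Proposition 3.1(a) and $P=\frac12X_U\otimes I$. This is a projection of rank $2r$ with $\Delta=0$, $Y=0$ and $Z=0$. Hence $E_{\rm HF}\le-1/4$.

Choice (i) and (H) now give (b). With choice (ii), an absolute integer multiple of $H$ has integer coefficients of size $n^{O(1)}$ and $|E_{\rm HF}|\ge1$. This gives (c). □

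**Remark 5.1** In the solvable case the determinant is real and closed-shell. In the unsolvable case the bound holds for all determinants. So (b) and (c) apply equally to the restricted, unrestricted and general Hartree–Fock problems, over the real or the complex numbers.

## 6 The copositive and completely positive cones

These cones can store an integer with a constant times $n$ binary digits in each of a constant times $n^2$ entries.

**Theorem 6.1** *Let $C=\mathrm{COP}_n$ or $C=\mathrm{CP}_n$, and assume ETH. There is $\kappa>0$ such that no algorithm distinguishes $\mu<0$ from $\mu>0$ in time $2^{\kappa n^3/\log n}L^{O(1)}$.*

We need three lemmas. Let $T_m$ be the set of numbers $\sum_{l=0}^{m-1}b_l4^l$ with $b\in\{0,1\}^m$.

**Lemma 6.1** *From an exact system of size $k$ one can compute in polynomial time an integer $m=O((k\log k)^{1/3})$ and integer affine functions $\ell_1,\dots,\ell_p$ on $\mathbb R^{m\times m}$. These functions have a common zero in $T_m^{m\times m}$ if and only if the system is solvable.*

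*Proof* Repeating equations, assume that $k$ is a power of two, and let $N=4k$. Let $m$ be the least power of two with $m^3\ge14N\log_2N$. For large $k$, $m$ divides $N$.

A *long unknown*, ranging over $T_N$, is a fixed linear combination of $N/m$ unknowns ranging over $T_m$. We identify it with its string of digits. Sums of at most three long unknowns produce no carries.

Impose

$$Z_1+Z_2+Z_3=\sum_{j<k}4^j,\qquad Z=Z_1+4^kZ_2+4^{2k}Z_3 .$$

The $j$-th digits of $Z_1,Z_2,Z_3$ represent the three terms of the $j$-th equation. It remains to make all occurrences of each variable agree. This means that $Z$ is invariant under a permutation whose nontrivial cycles are the sets of repeated occurrences.

By [2], this permutation is a product of $2\log_2N-1$ stages, computable in polynomial time. Each stage exchanges some disjoint pairs of positions, all at the same distance $2^a$. Let $K_0,K_+,K_-\in T_N$ mark the positions that stay, move up and move down. The stage takes a string $Y$ to $Y'$ exactly when there are long unknowns with

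$$Y=Y_0+Y_++Y_-,\qquad Y_\bullet+\bar Y_\bullet=K_\bullet\quad(\bullet=0,+,-),\qquad Y'=Y_0+4^{2^a}Y_++4^{-2^a}Y_- .$$

Chain the stages, starting and ending with $Z$, and clear denominators. This uses at most $14\log_2N$ long unknowns, hence at most $m^2$ unknowns in $T_m$. □

**Lemma 6.2** *Let $C$ and $C'$ be closed cones, let $\pi$ and $q$ be quadratic forms with $\pi\ge0$ on $C$, and let $R\ge1$. Assume that*

*(a) $\operatorname{dist}(x,C')\le R\sqrt{\pi(x)}$ for all $x\in C$ with $\|x\|=1$;*

*(b) $q$ is $R$-Lipschitz on the ball of radius $2$;*

*(c) $q(y)\ge\|y\|^2/R$ on $C'$.*

*Then $q+64R^7\pi>0$ on $C\setminus\{0\}$.*

*Proof* Let $x\in C$ with $\|x\|=1$. If $\pi(x)>1/(64R^6)$, use $q(x)\ge-R$. Otherwise some $y\in C'$ lies within $1/(8R^2)$ of $x$. Then $q(x)\ge49/(64R)-1/(8R)>0$. □

From now on, $R$ denotes numbers of the form $2^{k^{a}}$. The exponent $a$ is an absolute constant that may increase from line to line. Such numbers can be written down in polynomial time.

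Fix $\iota\in\{0,1\}$. Consider vectors $z=(h,b,\bar b,b',\bar b',\alpha,\alpha',\beta,\beta')\in\mathbb R^{8m+1}$, where $h$ is a scalar and the other parts have length $m$. Let $p(z)=z^\top Pz$ be the sum of the squares of the linear forms

$$b_l+\bar b_l-h,\qquad b'_l+\bar b'_l-h,\qquad\sum_l2^l(b'_l-b_l)-\iota h,$$

$$\sum_i\alpha_i-h,\qquad\sum_j\beta_j-h,\qquad\sum_i\alpha'_i-\sum_l4^lb_l,\qquad\sum_j\beta'_j-\sum_l4^lb'_l,$$

plus the sum of the products

$$b_l\bar b_l,\qquad b'_l\bar b'_l,\qquad(\alpha_i+\alpha'_i)(\alpha_j+\alpha'_j),\qquad(\beta_i+\beta'_i)(\beta_j+\beta'_j)\qquad(i<j).$$

The matrix $P$ is copositive. Let $\mathcal Z$ be the cone of nonnegative zeros of $p$, and let $e_i$ denote the unit vectors of $\mathbb R^m$.

**Lemma 6.3** *(a) $\mathcal Z$ consists of the nonnegative multiples of the vectors $z_{ijt}$ determined by*

$$h=1,\qquad\alpha=e_i,\quad\alpha'=te_i,\qquad\beta=e_j,\quad\beta'=t'e_j .$$

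*Here $t,t'\in T_m$, with digit strings $b,b'$. Moreover $t'=t$ if $\iota=0$, while $t'$ is the successor of $t$ in $T_m$ if $\iota=1$.*

*(b) $\operatorname{dist}(z,\mathcal Z)\le R\sqrt{p(z)}$ for all $z\ge0$.*

*Proof* (a): If $h=0$, the linear equations force $z=0$. If $h=1$, the products force $b,b'\in\{0,1\}^m$ and select one index $i$ and one index $j$. The linear equations give the rest.

(b): Set the smaller entry of each pair $(b_l,\bar b_l)$ and $(b'_l,\bar b'_l)$ to zero. Among the pairs $(\alpha_i,\alpha'_i)$, keep one with the largest sum and set the others to zero. Do the same for $\beta$. This moves $z$ by at most $\sqrt{p(z)}$, so the linear forms now have size at most $R\sqrt{p(z)}$.

The linear equations, nonnegativity and the chosen zero pattern define a polyhedral cone contained in $\mathcal Z$. Apply (F3) to that cone. □

*Proof of Theorem 6.1* Start from Lemma 6.1 and put $\theta\doteq\max T_m$. Let $\Lambda$ be $1$ plus the sum of the absolute values of all coefficients of the $\ell_\nu$. Let $\mathcal Q$ be the cone of all $(s,u,w)\in\mathbb R\times\mathbb R^{m\times m}\times\mathbb R^{m\times m}$ such that, for all $i,j$,

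$$u_{ij}\ge0,\qquad\theta s-u_{ij}\ge0,\qquad(\theta^2+1)s-w_{ij}\ge0, \tag{9}$$

$$w_{ij}-(t+t')u_{ij}+tt's\ge0\quad\text{for all consecutive }t<t'\text{ in }T_m. \tag{10}$$

On $\mathcal Q$ we have $\|(s,u,w)\|\le Rs$. Define

$$q(s,u,w)\doteq4\sum_\nu\ell_\nu(u,s)^2+4\Lambda^2\sum_{i,j}(sw_{ij}-u_{ij}^2)-\tfrac12s^2 .$$

We claim that

$$\text{if the exact system is unsolvable, then }q\ge s^2/2\text{ on }\mathcal Q. \tag{11}$$

Take $s=1$. If $t\le u_{ij}\le t'$ with $t,t'$ consecutive, then (10) gives

$$w_{ij}-u_{ij}^2\ge(u_{ij}-t)(t'-u_{ij})\ge\operatorname{dist}(u_{ij},T_m)^2 .$$

So $q<1/2$ would put $u$ within $1/(2\Lambda)$ of a point of $T_m^{m\times m}$, entry by entry. Some $\ell_\nu$ is a nonzero integer at that point. Hence $|\ell_\nu(u)|\ge1/2$ and $q\ge1/2$, a contradiction. This proves (11).

In the solvable case, $u^*$ will denote a common zero of the $\ell_\nu$ in $T_m^{m\times m}$.

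*The cone $\mathrm{CP}_n$.* Take $\iota=0$ and $n=8m+1$. For $X\in\mathbb S^n$, let $a_{ij},u_{ij},w_{ij}$ be its entries in the positions $(\alpha_i,\beta_j)$, $(\alpha'_i,\beta_j)$, $(\alpha'_i,\beta'_j)$. Put $s=a_{11}$. In this way $q$ becomes a form in $X$. Define

$$\pi(X)\doteq\langle P,X\rangle\operatorname{tr}X+\sum_{i,j}(a_{ij}-s)^2,$$

which is nonnegative on $\mathrm{CP}_n$. Let $C'$ consist of the matrices

$$\sum\lambda_{ijt}\,z_{ijt}z_{ijt}^\top,\qquad\lambda\ge0,$$

for which all $a_{ij}=\sum_t\lambda_{ijt}$ are equal. For such a matrix, $u_{ij}=\sum_t\lambda_{ijt}t$ and $w_{ij}=\sum_t\lambda_{ijt}t^2$. Hence $(s,u,w)\in\mathcal Q$ and $\|X\|\le Rs$.

We check hypothesis (a) of Lemma 6.2. Write $X=\sum z_\nu z_\nu^\top$ with $z_\nu\ge0$, and replace each $z_\nu$ by a nearest point $z_\nu^\circ$ of $\mathcal Z$. Since $\mathcal Z$ is a cone, $\|z^\circ_\nu\|\le\|z_\nu\|$. By Lemma 6.3(b) and the Cauchy–Schwarz inequality, $X$ moves by at most

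$$2\sum\|z_\nu\|\,\|z_\nu-z_\nu^\circ\|\le R\sqrt{\langle P,X\rangle\operatorname{tr}X}\le R\sqrt{\pi(X)} .$$

The new entries $a_{ij}$ differ from one another by at most $R\sqrt{\pi(X)}$. Adding nonnegative multiples of $z_{ij0}z_{ij0}^\top$ makes them equal, and (a) follows.

Set $f\doteq q+64R^7\pi$. In the unsolvable case, (11) and Lemma 6.2 give $\mu>0$. In the solvable case, take $X=\sum_{i,j}z_{iju^*_{ij}}z_{iju^*_{ij}}^\top$. Then $\pi(X)=0$ and $f(X)=-1/2$.

*The cone $\mathrm{COP}_n$.* Take $\iota=1$ and $n=11m+1$. Define $B(s,u,w)\in\mathbb S^{8m+1}$ by

$$z^\top Bz=\sum_{i,j}\big(w_{ij}\alpha_i\beta_j-u_{ij}(\alpha'_i\beta_j+\alpha_i\beta'_j)+s\,\alpha'_i\beta'_j\big).$$

At $z=z_{ijt}$ this is the left side of (10).

Let $D(s,u,w)\in\mathbb S^{3m}$ have the $3m^2$ left sides of (9) in distinct positions above the diagonal. Its other entries on and above the diagonal are zero. For a number $M_0$ to be chosen, put

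$$Y(s,u,w)\doteq\operatorname{diag}\big(sM_0P+B(s,u,w),\ D(s,u,w)\big).$$

This map is linear, and the block $D$ makes it injective.

Suppose the system is solvable. Take $s=1$, $u=u^*$ and $w_{ij}=(u^*_{ij})^2+\epsilon$, where $\epsilon\doteq1/(16\Lambda^2m^2)$. Then $q=-1/4$, the block $D$ is nonnegative, and $z_{ijt}^\top Bz_{ijt}\ge\epsilon$ for all $i,j,t$. Apply Lemma 6.2 to the orthant, the cone $\mathcal Z$, and the forms $p$ and $z^\top Bz$. It shows that $M_0P+B$ is copositive for $M_0=64R^7$, with $R$ independent of $u^*$. Fix this $M_0$ for all instances of size $k$. Then $Y(1,u^*,w)\in\mathrm{COP}_n$.

For $X\in\mathbb S^n$, let $Y(s,u,w)$ be its orthogonal projection onto the range of $Y$. The projection is rational and computable in polynomial time. It makes $q$ a form in $X$. Put

$$\pi(X)\doteq\|X-Y(s,u,w)\|^2,\qquad C'\doteq Y(\mathcal Q).$$

Up to a factor $2$, each inequality in (9) and (10) reads $v^\top Yv\ge0$ for some $v\ge0$ with $\|v\|\le R$. Indeed, $v$ is a sum of two unit vectors for (9), and it is $z_{ijt}$ padded with zeros for (10). So if $X$ is copositive, $(s,u,w)$ violates each inequality by at most $R\sqrt{\pi(X)}$. The constant in (F3) does not depend on the number of inequalities, and therefore $\operatorname{dist}(X,C')\le R\sqrt{\pi(X)}$.

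Set $f\doteq q+64R^7\pi$. In the unsolvable case, (11) and Lemma 6.2 give $\mu>0$. In the solvable case, $f(Y(1,u^*,w))=-1/4$.

For both cones, $f$ is computed in time $k^{O(1)}$ and $n^3/\log n=O(k)$. The theorem follows from (H). □
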